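# A Short Analysis of the Analytic Center Update After Selectively Orthonormalized Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $q$ linearly independent cuts are placed through an approximate analytic center of a polytope. Mitchell and Ramaswamy proved that, if the cuts are first selectively orthonormalized, then one affine step and $O(q\log 2q)$ Newton steps produce a new approximate center, for any fixed centering tolerance. We give a short, self-contained proof of this theorem that uses no potential function. From the same restart point, we take full Newton steps that move the vector of complementarity products along a line segment to the vector of ones. Under the same hypotheses, this argument gives the stronger bound $O(\sqrt q\log 2q)$.

**Key words:** Analytic center, multiple cuts, selective orthonormalization, target following, Newton's method.

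## 1 Introduction

This paper concerns the cost of recentering in an analytic center cutting plane method. Such a method searches for a point of a convex set by enclosing the set in a polytope and submitting an approximate analytic center of the polytope to a separation oracle (Refs. 1 and 2). If the oracle returns cuts and these are placed through the query point, then that point lies on the boundary of the next polytope. The method must move back into the interior and find a new center, preferably at a cost that depends only on the number $q$ of cuts.

For one cut, an affine step of the kind introduced in Ref. 3 and $O(1)$ Newton steps are enough (Ref. 1). Ye (Ref. 4) analyzed the method with multiple cuts. Goffin and Vial (Ref. 5) chose the restart direction by solving a nonlinear program in $q$ variables, and recovered the center in $O(q\log 2q)$ damped Newton steps. A homogeneous version appears in Ref. 6. Mitchell and Ramaswamy (Ref. 7) obtained the same bound without the nonlinear program, by weakening the cuts through *selective orthonormalization*. That procedure was extended to conic cuts in Ref. 8. (We write $\log 2q$ so that the bounds make sense for $q=1$.)

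The proofs in Refs. 5 and 7 estimate a potential function at the restart point and then appeal to the convergence theory of damped Newton steps. In Ref. 7, the estimate takes seven lemmas, an identity for the duality gap and an inequality for sums of logarithms. It is combined with three quoted theorems on the potential function.

We prove the theorem of Ref. 7 with two short lemmas and an induction, and we quote no results. The idea is to look only at the vector $z$ of complementarity products, which equals the vector of ones $e$ at the center. After the restart, $z$ is within $\sqrt{q+1}$ of $e$, and its entries are at least a constant times $q^{-2}$. Along the segment from $z$ to $e$, the entries are bounded below by a parameter $t$ that increases to 1. One Newton step can move the products a distance proportional to $t$, so it multiplies $t$ by $1+\Omega(1/\sqrt q)$. Hence $O(\sqrt q\log 2q)$ steps suffice.

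The ingredients come from earlier work. The modified cuts and the restart point are those of Ref. 7, and Theorem 3.1 and Lemma 4.1 below condense calculations made there. Aiming Newton steps at a sequence of prescribed products is the *target-following* method of Mizuno (Ref. 9) and Jansen, Roos, Terlaky and Vial (Ref. 10); see also Ref. 11. Lemma 4.2 is a form of the usual estimate for such a step. Straight lines of targets are used in Ref. 12, and Gondzio (Ref. 13) used targets in practical warm starts for cutting plane methods. Our contribution is to observe that one segment of targets replaces the whole potential function analysis, with a cost governed by $q$ alone. The figure $O(\sqrt q\log q)$ is mentioned in passing at the end of §3 of Ref. 7, although the theorem proved there gives $O(q\log q)$. We have not seen the earlier report (Ref. 14), and we claim no priority for the bound itself.

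Notation is fixed in §2, and the cuts are constructed in §3. The main theorem is proved in §4. We note a consequence for cutting plane algorithms in §5 and conclude in §6.

## 2 Preliminaries

Let the current polytope be $\{x\in\mathbb R^n: Ax\ge b\}$, where $A\in\mathbb R^{m\times n}$ has rank $n$. A triple $(x,s,y)$ is *strictly feasible* if

$$s=Ax-b>0,\qquad A^Ty=0,\qquad y>0 .$$

We write $S$ and $Y$ for the diagonal matrices formed from $s$ and $y$, and $\|\cdot\|$ for the Euclidean norm. The *products* of the triple are the entries of $z:=Sy$. Fix a tolerance $\theta\in(0,1)$. A strictly feasible triple is an *approximate analytic center* if $\|e-z\|<\theta$.

Given a strictly feasible triple and a *target* $\omega>0$, the *Newton step aimed at* $\omega$ adds to the triple the solution of

$$\Delta s=A\Delta x,\qquad A^T\Delta y=0,\qquad Y\Delta s+S\Delta y=\omega-z. \tag{1}$$

Eliminating $\Delta s$ and $\Delta y$ leaves one linear system with the positive definite matrix $A^TYS^{-1}A$, so the solution exists and is unique. The target affects only the right-hand side. These definitions also apply when further rows have been appended to $A$.

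From now on, $(x_0,s_0,y_0)$ is an approximate analytic center with products $z^0$. In particular, $z^0\ge(1-\theta)e$. We define

$$H:=A^TY_0S_0^{-1}A,\qquad \langle v,w\rangle_*:=v^TH^{-1}w,\qquad \|v\|_*:=\langle v,v\rangle_*^{1/2}.$$

The oracle returns $q$ cuts $w_i^T(x-x_0)\ge0$. As in Ref. 7, their normals are assumed to be linearly independent.

## 3 Selective Orthonormalization

The procedure of Ref. 7 can be written as follows. For $k=1,\dots,q$, set

$$g_k:=w_k+\sum_{i<k}\lambda_{ki}v_i,\qquad \lambda_{ki}:=\max\{0,-\langle w_k,v_i\rangle_*\},\qquad v_k:=g_k/\|g_k\|_* .$$

**Theorem 3.1** (Ref. 7) *The vectors $v_k$ are well defined and satisfy $\langle v_i,v_j\rangle_*\ge0$ for all $i,j$. The cuts $v_k^T(x-x_0)\ge0$ are implied by the cuts of the oracle. Moreover,*

$$\langle v_i,c\rangle_*\ge1\quad(i=1,\dots,q)\qquad\text{and}\qquad\|c\|_*\le q,\qquad\text{where } c:=\sum_{i=1}^q v_i. \tag{2}$$

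**Proof:** Assume inductively that $v_1,\dots,v_{k-1}$ are nonnegative combinations of $w_1,\dots,w_{k-1}$, with unit norms and nonnegative inner products. Then $g_k$ is a nonnegative combination of $w_1,\dots,w_k$, so its cut is implied by those of the oracle. The coefficient of $w_k$ is 1, so $g_k\ne0$. For $j<k$, discarding the nonnegative terms with $i\ne j$ gives

$$\langle g_k,v_j\rangle_*\ge\langle w_k,v_j\rangle_*+\lambda_{kj}\ge0 .$$

This completes the induction. Finally, $\langle v_i,c\rangle_*\ge\langle v_i,v_i\rangle_*=1$, and $\|c\|_*\le q$ by the triangle inequality. $\square$

## 4 Updating the Analytic Center

Let $V:=[v_1,\dots,v_q]$. The new system is

$$Ax\ge b,\qquad V^Tx\ge V^Tx_0. \tag{$\bar P$}$$

We use only property (2) of the new normals, which is part of the hypothesis (13) of Ref. 7. Define

$$\sigma:=\frac{1-\theta}{2},\qquad \tau:=\frac{\sigma}{q^2},\qquad \alpha:=\frac{\sqrt\sigma}{\|c\|_*},\qquad d:=\alpha H^{-1}c,\qquad u:=S_0^{-1}Ad .$$

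The affine step leads to the restart point

$$x^+:=x_0+d,\qquad s^+:=\begin{pmatrix}S_0(e+u)\\ V^Td\end{pmatrix},\qquad y^+:=\begin{pmatrix}Y_0(e-u)\\ \alpha e\end{pmatrix}. \tag{3}$$

Let $z^+$ be its vector of products.

**Lemma 4.1** *If (2) holds, then the triple (3) is strictly feasible for $(\bar P)$, with $z^+\ge\tau e$ and $\|e-z^+\|\le\sqrt{q+1}$.*

**Proof:** The vector $s^+$ is the slack of $x^+$, and the dual equation holds because

$$A^TY_0(e-u)+\alpha Ve=-Hd+\alpha c=0 .$$

For the $m$ old constraints, we have

$$\sum_{j=1}^m z^0_ju_j^2=d^THd=\sigma .$$

Since $z_j^0\ge2\sigma$, it follows that $|u_j|<1$, so the old slacks and multipliers remain positive. The old products become $z_j^0-z_j^0u_j^2$. They are therefore at least $\sigma$, and their distance from $e$ is at most $\theta+\sigma<1$.

The $q$ new multipliers equal $\alpha>0$, and the new products are $\alpha^2\langle v_i,c\rangle_*$. By (2), each is at least $\alpha^2\ge\tau$, so the new slacks are positive. The new products sum to $\alpha^2\|c\|_*^2=\sigma<1$. Thus each lies in $[\tau,1]$ and contributes at most 1 to $\|e-z^+\|^2$. $\square$

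The second lemma says how far one Newton step can move the products.

**Lemma 4.2** *Let a strictly feasible triple have products $z$. Suppose that $\omega\ge te$ and $\|\omega-z\|\le\varepsilon t$, where $t>0$ and $0\le\varepsilon<\frac12$. Then the Newton step aimed at $\omega$ gives a strictly feasible triple whose products $z'$ satisfy $\|\omega-z'\|\le\varepsilon^2t$.*

**Proof:** Note that $z_j>t/2$ for every $j$. Let $p_j:=\Delta s_j/s_j$ and $r_j:=\Delta y_j/y_j$. By (1),

$$z_j(p_j+r_j)=\omega_j-z_j\qquad\text{and}\qquad\sum_j z_jp_jr_j=\Delta s^T\Delta y=0 .$$

Therefore

$$\sum_j z_j(p_j^2+r_j^2)=\sum_j\frac{(\omega_j-z_j)^2}{z_j}\le2\varepsilon^2t<\frac t2 .$$

Hence $|p_j|<1$ and $|r_j|<1$, and the step preserves strict feasibility. The new products are $z_j'=z_j(1+p_j)(1+r_j)=\omega_j+z_jp_jr_j$, so

$$\|\omega-z'\|\le\sum_jz_j|p_jr_j|\le\frac12\sum_jz_j(p_j^2+r_j^2)\le\varepsilon^2t. \qquad\square$$

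We now join $z^+$ to $e$ by the segment

$$\omega(t):=z^++\frac{t-\tau}{1-\tau}\,(e-z^+),\qquad \tau\le t\le1 ,$$

and follow it.

**Recentering Procedure**

**Step 0:** Start at the triple (3). Set $t:=\tau$ and $\rho:=\theta/(12\sqrt q)$.

**Step 1:** Replace $t$ by $\min\{1,(1+\rho)t\}$, and take the Newton step for $(\bar P)$ aimed at $\omega(t)$.

**Step 2:** If $t=1$, stop. Otherwise return to Step 1.

**Theorem 4.1** *Let $0<\theta<1$, and let $q\ge1$ cuts satisfying (2) be added through an approximate analytic center. In particular, these may be the selective orthonormalization of any $q$ linearly independent cuts. Then the procedure returns an approximate analytic center of $(\bar P)$ after at most*

$$\left\lceil\frac{13\sqrt q}{\theta}\,\log\frac{2q^2}{1-\theta}\right\rceil$$

*Newton steps. For fixed $\theta$, this is $O(\sqrt q\log2q)$, and hence $O(q\log 2q)$.*

**Proof:** By Lemma 4.1, the inequality $\omega(t)\ge te$ holds at both ends of the segment, so it holds throughout. By the same lemma and $\tau<\frac12$, the segment is traversed at speed

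$$\frac{\|e-z^+\|}{1-\tau}\le2\sqrt{q+1}\le3\sqrt q .$$

We claim that after Step 0, and after each Newton step, the current triple is strictly feasible and

$$\|\omega(t)-z\|\le\theta t/4. \tag{4}$$

This is true after Step 0, where $z=\omega(\tau)$. Suppose it is true for $t$, and let $t'$ be the next value of the parameter. Then

$$\|\omega(t')-z\|\le\frac{\theta t}4+3\sqrt q\,\rho t=\frac{\theta t}{2}\le\frac\theta2\,t' .$$

Lemma 4.2 applies with $\varepsilon=\theta/2$. The next triple is strictly feasible, and its products are within $\theta^2t'/4\le\theta t'/4$ of $\omega(t')$. This proves the claim.

At termination, (4) reads $\|e-z\|\le\theta/4<\theta$. The number of steps is the least $K$ with $\tau(1+\rho)^K\ge1$. The stated bound follows from $\log(1+\rho)\ge\rho/(1+\rho)\ge\theta/(13\sqrt q)$. $\square$

This proves Theorem 4.2 of Ref. 7, with a smaller bound. We add two remarks, neither of which is used above.

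**Remark 4.1** Ref. 7 recenters with damped steps aimed at $e$, monitored by the potential $\Phi=\sum_j(z_j-1-\log z_j)\ge0$. The bound for that method can also be read off from the proof of Lemma 4.1. Since $z_j-1-\log z_j\le(z_j-1)^2/z_j$, the old products contribute at most $1/\sigma$ to $\Phi$ in total. Each new product lies in $[\tau,1]$ and contributes at most $\log(1/\tau)$. Thus $\Phi\le1/\sigma+q\log(1/\tau)$ at the restart point. It is standard that, while $\|e-z\|\ge\theta$, a suitably damped step aimed at $e$ lowers $\Phi$ by a positive constant depending only on $\theta$ (Ref. 11). So $O(q\log2q)$ such steps suffice.

**Remark 4.2** Theorem 4.1 also covers unweakened cuts, once suitable weights are known. Let $G_{ij}:=\langle w_i,w_j\rangle_*$, and suppose that $\gamma>0$ satisfies $1\le\gamma_i(G\gamma)_i\le q$ for all $i$. Then the vectors $v_i:=\gamma_iw_i$ define the original cuts and satisfy (2), because $\langle v_i,c\rangle_*=\gamma_i(G\gamma)_i$ and $\|c\|_*^2$ is the sum of these numbers. One such $\gamma$ is the minimizer of $\frac12\gamma^TG\gamma-\sum_i\log\gamma_i$, at which $\gamma_i(G\gamma)_i=1$. Up to scaling, this is the subproblem of Ref. 5. The work of computing $\gamma$ is not included in the step count.

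## 5 Implications for Cutting Plane Algorithms

Since $\sqrt q\log2q=O(q)$, the cost of recentering is bounded by a constant per cut, however the cuts are grouped.

**Corollary 5.1** *Fix $\theta$. Suppose that an algorithm adds $N$ cuts in total, in batches that each satisfy the hypotheses of Theorem 4.1. If the procedure of §4 is used after each batch, then these recenterings take $O(N)$ Newton steps in total.*

**Proof:** A batch of $q_k\ge1$ cuts costs $O(q_k)$ steps, and $\sum_kq_k=N$. $\square$

Theorems 5.1 and 5.2 of Ref. 7 treat multiple-cut versions of the algorithms of Refs. 4 and 2. They bound the number of Newton steps by multiplying a bound on the number of cuts by $\log q$, where $q$ is the largest batch size. If those bounds on the number of cuts are taken as given, Corollary 5.1 removes the factor $\log q$.

## 6 Conclusions

Recentering after selective orthonormalization depends on two facts about the restart point: its products are within $O(\sqrt q)$ of $e$, and none is smaller than a constant times $q^{-2}$. Following a segment of targets turns these facts directly into a bound of $O(\sqrt q\log 2q)$ Newton steps for fixed $\theta$, independent of $m$ and $n$. We have considered only linear cuts through the current point. Deep cuts and conic cuts are not covered by this analysis.

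## References

[1] GOFFIN, J.-L., LUO, Z.-Q., and YE, Y., *Complexity analysis of an interior cutting plane method for convex feasibility problems*, SIAM Journal on Optimization, Vol. 6, pp. 638–652, 1996.

[2] ATKINSON, D. S., and VAIDYA, P. M., *A cutting plane algorithm for convex programming that uses analytic centers*, Mathematical Programming, Vol. 69, pp. 1–43, 1995.

[3] MITCHELL, J. E., and TODD, M. J., *Solving combinatorial optimization problems using Karmarkar's algorithm*, Mathematical Programming, Vol. 56, pp. 245–284, 1992.

[4] YE, Y., *Complexity analysis of the analytic center cutting plane method that uses multiple cuts*, Mathematical Programming, Vol. 78, pp. 85–104, 1997.

[5] GOFFIN, J.-L., and VIAL, J.-P., *Multiple cuts in the analytic center cutting plane method*, SIAM Journal on Optimization, Vol. 11, pp. 266–288, 2001.

[6] PÉTON, O., and VIAL, J.-P., *Multiple cuts with a homogeneous analytic center cutting plane method*, Computational Optimization and Applications, Vol. 24, pp. 37–61, 2003.

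[7] MITCHELL, J. E., and RAMASWAMY, S., *Using selective orthonormalization to update the analytic center after the addition of multiple cuts*, Rensselaer Polytechnic Institute, October 2002, revised February 2004.

[8] MITCHELL, J. E., and BASESCU, V. L., *Selective Gram-Schmidt orthonormalization for conic cutting surface algorithms*, Mathematical Methods of Operations Research, Vol. 67, pp. 91–115, 2008.

[9] MIZUNO, S., *A new polynomial time method for a linear complementarity problem*, Mathematical Programming, Vol. 56, pp. 31–43, 1992.

[10] JANSEN, B., ROOS, C., TERLAKY, T., and VIAL, J.-P., *Primal-dual target-following algorithms for linear programming*, Annals of Operations Research, Vol. 62, pp. 197–231, 1996.

[11] ROOS, C., TERLAKY, T., and VIAL, J.-P., *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, John Wiley, Chichester, 1997.

[12] POTRA, F. A., *Weighted complementarity problems: a new paradigm for computing equilibria*, SIAM Journal on Optimization, Vol. 22, pp. 1634–1654, 2012.

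[13] GONDZIO, J., *Warm start of the primal-dual method applied in the cutting plane scheme*, Mathematical Programming, Vol. 83, pp. 125–143, 1998.

[14] RAMASWAMY, S., and MITCHELL, J. E., *On updating the analytic center after the addition of multiple cuts*, Technical report, DSES, Rensselaer Polytechnic Institute, Troy, NY, 1994.
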